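\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{Construction of Bayesian Deformable Models\\ with Local Interactions:\\ A Dimension-Free Convergence Study}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allassonni\`ere, Kuhn and Trouv\'e estimate deformable templates by a stochastic approximation EM algorithm driven by a Gibbs sampler. Their theorem concerns critical points in a fixed dimension and rests on the ergodicity of the sampler. We give guarantees that do not depend on the size of the images and hold even when the sampler mixes very slowly. The images have dimension $d=2$ or $3$, the kernels have compact support, the template coefficients are bounded, the precision matrix of the deformations is well conditioned with finite range, and the noise variance is fixed.

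If the parameters and their prior are local and the parameter set is a product, a randomized heating period approximates the \emph{global} maximum of the log-posterior, with an arbitrarily small expected error per pixel, in a number of iterations independent of the image size. The number of images needed to learn a nearly optimal model is also independent of that size. For bounded images and a multicolour scan, a random iterate among the first $K$ of the stochastic approximation algorithm itself solves the EM fixed point equation up to an expected defect of order $(\log K)^{-1/(d-1)}$ per hidden variable. This rate is sharp.
\end{abstract}

\section{Introduction}

In the statistical framework of Allassonni\`ere, Amit and Trouv\'e \cite{AAT}, an image is a noisy and randomly deformed copy of a template. The template and the law of the deformations are estimated by maximum a posteriori (MAP), and the deformations are hidden variables. Their total dimension $N$ grows with the number of pixels.

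Allassonni\`ere, Kuhn and Trouv\'e \cite{AKT}, building on \cite{DLM,KuL,AMP}, compute this estimator by an SAEM-MCMC algorithm that makes one sweep of a hybrid Gibbs sampler per iteration. They choose this sampler because $N$ is large, they aim at the MAP, and they ask for a rate of convergence. Their theorem gives convergence to the critical set, under an assumption on that set, and its proof uses a minorization constant that is exponentially small in $N$. Two questions are left. Does the number of iterations have to grow with the images? Can a method of this kind approach the global maximum when the images are large?

Later quantitative results rely on ergodicity or curvature. The central limit theorem of Fort \cite{Fort} and the bounds of Karimi et al.\ \cite{KMMW} go through the Poisson equation of the sampler. Caprio et al.\ \cite{CKPJ} assume strong concavity or a log-Sobolev inequality. Entropy contraction for Gibbs samplers is known under weak dependence, spatial mixing or log-concavity \cite{CMT,CP,ALZ}. The posterior of a deformation need not have any of these properties: in our example the sampler needs $\exp(cN^{(d-1)/d})$ sweeps to mix.

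We answer both questions for models with local interactions, described by (H1)--(H3) below. Compared with \cite{AKT}, we require compactly supported kernels and a well conditioned precision matrix of finite range. As in their theorem, the noise variance is fixed. It need not be large.

First, we change the heating period of \cite{AKT} by using several truncated copies of the hidden variables and by drawing the parameter instead of maximizing over it. When the parameters and their prior are local and the parameter set is a product, this procedure approximates the global maximum of the log-posterior, per pixel, in a number of iterations independent of the image size (Theorem~\ref{th:global}). For any population with bounded mean square grey level, it learns a model within $\eps$ per pixel of the best one from a number of images polynomial in $1/\eps$ (Corollary~\ref{cor:learn}).

Second, for bounded images and a multicolour scan, we bound the defect of the SAEM-MCMC iterates in the EM fixed point equation. Its weighted average up to time $K$ is $O(N(\log K)^{-1/(d-1)})$ (Theorem~\ref{th:saem}). No truncation is used here, and both the template and the precision matrix may have dimension proportional to the number of pixels.

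Third, we show that this rate is attained, whatever the step sizes (Theorem~\ref{th:lower}). Without the finite range of the precision matrix, the defect can remain of order $N$ for an exponential time.

The constants are large. These results determine what depends on the image size; they do not predict practical running times.

Several ideas come from earlier work. Holley \cite{Hol} showed that the free energy per site drives a translation invariant spin system towards its Gibbs measures at every temperature. Theorem~\ref{th:entropy} is a quantitative form of this principle for unbounded, inhomogeneous fields. Liu et al.\ \cite{LMRRW} use entropy dissipation to analyze slowly mixing chains, and El Alaoui and Montanari \cite{EM} study local algorithms for estimation on amenable graphs. Randomly shifted partitions go back to Baker \cite{Bak}. They also lead to approximation schemes by exhaustive search in each block, but here they appear only in the proofs. Replication of the hidden variables is due to Doucet, Godsill and Robert \cite{DGR}; see also \cite{GY}. Our Lyapunov function derives from the free energy of Neal and Hinton \cite{NH}. The example adapts the metastability of the Ising model \cite{Sch87,Sch94}.

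Section~\ref{s:model} presents the model and Section~\ref{s:algo} the algorithms. Section~\ref{s:conv} proves a general result on the sampler and states the convergence theorems. Section~\ref{s:example} contains the example, and Section~\ref{s:proofs} the remaining proofs. A short discussion closes the paper.

\section{Observation model}\label{s:model}

\subsection{Models for template and deformation}

Let $d\in\{2,3\}$. We observe images $y=(y_1,\dots,y_n)$ on a finite set $\Lambda\subset\Z^d$. Templates and deformation fields have the form
\[
I_\alpha(v)=\sum_{j=1}^{k_p}K_p(v,v_{p,j})\alpha^j,\qquad
z_{\beta_i}(v)=\sum_{j=1}^{k_g}K_g(v,v_{g,j})\beta_i^j,
\]
with $\alpha^j\in\R$ and $\beta_i^j\in\R^d$. The vector $\beta=(\beta_1,\dots,\beta_n)$ has dimension $N=ndk_g$.

\subsection{Bayesian model}

We parametrize the deformation law by its precision matrix $P$, which is $\Gamma_g^{-1}$ in \cite{AKT}. With $\theta=(\alpha,P)$, the model is
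\[
\beta_i\sim\mathcal N(0,P^{-1}),\qquad y_i(u)=I_\alpha(u-z_{\beta_i}(u))+\sigma\epsilon_i(u),
\]
where the $\beta_i$ and the standard normal variables $\epsilon_i(u)$ are independent. The density of one image is denoted by $q_{obs}(\cdot|\theta)$. The conjugate prior, which we do not normalize, is
\[
\log q_{para}(\theta)=-\tfrac12(\alpha-\mu_p)^t\Sigma_p^{-1}(\alpha-\mu_p)+\tfrac{a_g}2\big(\log\det P-\langle P,\Sigma_g\rangle\big).
\]
The MAP estimator maximizes over a set $\Theta$ the function
\[
\ell(\theta)=\log q_{para}(\theta)+\sum_{i=1}^n\log q_{obs}(y_i|\theta)=\log\int q(y,\beta,\theta)\,d\beta,
\]
where $q$ is the complete density.

\subsection{Assumptions}

Fix $A\ge2$. The following conditions hold throughout.
\begin{description}
\item[(H1)] The functions $K_p(\cdot,v_{p,j})$ and $K_g(\cdot,v_{g,j})$ are bounded by $A$, are $A$-Lipschitz, and vanish at distance more than $A$ from their control point. A unit cube contains at most $A$ control points. Moreover $k_p\le A|\Lambda|$ and $|\Lambda|/A\le k_g\le A|\Lambda|$.
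\item[(H2)] $\Theta=\mathcal A\times\mathcal P$ is nonempty, compact and convex, and $\mathcal A\subset[-A,A]^{k_p}$. Every $P\in\mathcal P$ is symmetric with spectrum in $[1/A,A]$, and its entries vanish between control points at distance more than $A$.
\item[(H3)] The fixed number $\sigma$ and the spectrum of $\Sigma_p$ lie in $[1/A,A]$. Also $\|\mu_p\|_\infty\le A$, $0\le\Sigma_g\le A\,\Id$ and $0\le a_g\le A$.
\end{description}
The next two conditions are used only where stated.
\begin{description}
\item[(B)] \emph{Bounded images.} $|y_i(u)|\le A$ for all $i,u$.
\item[(L)] \emph{Local parameters.} $\mathcal A$ is a product of intervals, and the entries of $\Sigma_p^{-1}$ vanish between control points at distance more than $A$. Moreover $\mathcal P=\{P^0+\sum_l\tau_lP^l:\ 0\le\tau_l\le1\}$, with at most $A|\Lambda|$ terms. Each $P^l$ in the sum has norm at most $A$ and is supported by the control points within distance $A$ of a site $v_l$. A unit cube contains at most $A$ sites.
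\end{description}
Condition (L) describes a free template together with stiffness coefficients that vary in space. Under (L) we parametrize $\Theta$ affinely by a cube $[0,1]^m$, $m\le2A|\Lambda|$, which carries Lebesgue measure.

The letters $C,c$ denote positive constants that depend only on $A$, $d$ and, where it appears, the step-size exponent $a$. The letter $b$ denotes an exponent that depends only on $d$. All three may change from line to line. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_1$ for the sum of the absolute values of the entries, and $\nu(f)=\int f\,d\nu$.

\section{Parameter estimation by stochastic EM algorithms}\label{s:algo}

\subsection{Model characteristics}

Let $K_p^{\beta_i}(u,j)=K_p(u-z_{\beta_i}(u),v_{p,j})$. The sufficient statistic $S(\beta)$ consists of
\[
S_1=\sum_i(K_p^{\beta_i})^ty_i,\qquad S_2=\sum_i(K_p^{\beta_i})^tK_p^{\beta_i},\qquad S_3=\sum_i\beta_i\beta_i^t,
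\]
where we keep only the entries between control points at distance at most $2A$. Thus $S$ has at most $CN/n$ entries. We have $\log q(y,\beta,\theta)=Q(S(\beta);\theta)$, where
\[
Q(s;\theta)=\langle s,\phi(\theta)\rangle-\psi(\theta),\qquad
\phi(\theta)=\Big(\frac{\alpha}{\sigma^2},-\frac{\alpha\alpha^t}{2\sigma^2},-\frac P2\Big),\qquad \|\phi\|_\infty\le C.
\]
Under (B), $\|S_1\|_1+\|S_2\|_1\le CN$, $\|S_3\|_1\le C|\beta|^2$ and $|\ell|\le CN$.

For $s$ in the closed convex hull of the range of $S$, the function $Q(s;\cdot)$ is strongly concave and has a unique maximizer $\hat\theta(s)\in\Theta$. Adding the optimality inequalities for $\hat\theta(s)=(\alpha,P)$ and $\hat\theta(s')=(\alpha',P')$ gives
\begin{equation}\label{eq:mstep}
|\alpha-\alpha'|^2+n|P-P'|^2\le C\|s-s'\|_1 .
\end{equation}

The posterior law of the deformations is
\[
\pi_\theta(d\beta)\propto e^{-\frac12\beta^t\bP\beta-U(\beta)}d\beta,\qquad
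U(\beta)=\frac1{2\sigma^2}\sum_{i,u}\big(y_i(u)-I_\alpha(u-z_{\beta_i}(u))\big)^2,
\]
where $\bP$ is block diagonal with $n$ blocks $P$. From now on $\beta^j$, $1\le j\le N$, denotes a scalar coordinate, located at its control point. Two coordinates are \emph{neighbours}, $i\sim j$, if they belong to the same image and lie within distance $2A$; in particular $j\sim j$. Each coordinate has at most $C$ neighbours and enters at most $C$ terms of $U$. Under (B) these terms are bounded by $C$ and are $C$-Lipschitz.

We measure the defect in the EM fixed point equation by
\begin{equation}\label{eq:gap}
G(s)=G_{\hat\theta(s)}(s),\qquad G_\theta(s)=\inf_\nu\big\{\KL(\nu|\pi_\theta)+\|s-\nu(S)\|_1\big\},
\end{equation}
where $\nu$ ranges over the laws of finite relative entropy. Since $S$ has exponential moments near the origin, $G(s)=0$ if and only if $s=\pi_{\hat\theta(s)}(S)$.

\subsection{Transition probability of the Markov chain}

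We use the sampler of \cite{AKT}. The kernel $\Pi_{\theta,j}$ proposes a new value of $\beta^j$ from its conditional law under $\mathcal N(0,\bP^{-1})$. It accepts the resulting vector $\beta'$ with probability $1\wedge e^{U(\beta)-U(\beta')}$, which is at least $c$ under (B). A sweep $\Pi_\theta$ applies these $N$ kernels once each, in a fixed order.

The scan is \emph{multicolour} if the coordinates are visited class by class, no class contains two distinct neighbours, and the number of classes is at most the largest number of neighbours of a coordinate. Greedy colouring provides such an order.

\subsection{The two algorithms}

\noindent\textbf{Algorithm 1 (SAEM-MCMC).} Start from a possibly random $\beta_0\in\R^N$, with $s_0=S(\beta_0)$ and $\theta_0=\hat\theta(s_0)$. Subscripts now denote iterations. For $k\ge1$:
\begin{description}
\item[Step 1: Simulation.] Draw $\beta_k\sim\Pi_{\theta_{k-1}}(\beta_{k-1},\cdot)$.
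\item[Step 2: Stochastic approximation.] Set $s_k=s_{k-1}+\Delta_k(S(\beta_k)-s_{k-1})$, where $0<\Delta_k\le1$.
\item[Step 3: Maximization.] Set $\theta_k=\hat\theta(s_k)$.
\end{description}
The heating period of \cite{AKT} is the case $\Delta_k=1$. We randomize it as follows.

\medskip
\noindent\textbf{Algorithm 2 (randomized heating).} Fix an integer $M\ge2$ and put $R=M^4$. Clip the grey levels to $[-M,M]$. Draw $R$ independent copies of $\beta$, uniformly in $[-R,R]^N$. For $k\ge1$:
\begin{description}
\item[Step 1: Averaging.] Let $s$ be the mean of $S$ over the copies.
\item[Step 2: Randomized maximization.] Draw $\theta_k$ with density proportional to $e^{RQ(s;\theta)}$ on $[0,1]^m$.
\item[Step 3: Simulation.] Apply one sweep with parameter $\theta_k$ to each copy, rejecting proposals outside $[-R,R]$.
\end{description}
The law in Step 2 is log-concave. We take this draw to be exact, as we do the maximization in Algorithm 1, and we count iterations.

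\section{Convergence analysis}\label{s:conv}

\subsection{Entropy theorem for the hybrid Gibbs sampler}

\begin{theorem}\label{th:entropy}
Assume (H1)--(H3) and (B). For every $\theta\in\Theta$, every scan order, every law $\nu$, and all $L\ge1$ and $T\ge1$,
\[
\KL(\nu\Pi_\theta^T|\pi_\theta)\le\frac{CN}L+\exp\big(-Te^{-CL^{d-1}}\big)\KL(\nu|\pi_\theta).
\]
\end{theorem}

We first fix notation for any law $\pi$ with a positive density on a product of intervals. For a set $B$ of coordinates, the kernel $E_B$ redraws $x_B$ from $\pi(\cdot|x_{B^c})$, and $\Var_B$ is the corresponding conditional variance. For $\nu$ of finite relative entropy, put
\[
D_B(\nu)=\KL(\nu|\nu E_B)=\KL(\nu|\pi)-\KL(\nu_{B^c}|\pi_{B^c}),\qquad \D(\nu)=\sum_jD_j(\nu).
\]
We use three standard facts (see \cite{CMT,HS}).
\begin{itemize}
\item $D_B$ increases with $B$.
\item \emph{Tensorization.} If $\pi$ is a product over blocks $B$, then $\KL(\nu|\pi)\le\sum_BD_B(\nu)$.
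\item \emph{Bounded perturbation.} If $\KL\le\kappa\D$ for all $\nu$, then the same holds for the law proportional to $e^{-W}\pi$, with constant $\kappa e^{\sup W-\inf W}$.
\end{itemize}

\begin{lemma}\label{lem:sweep}
Let $\sim$ be a symmetric reflexive relation with at most $r$ neighbours per coordinate. Let $\Pi$ apply once each some kernels $\Pi_i$, $i\in\mathcal I$, where $\Pi_i$ preserves $\pi$ and changes only $x_i$. Suppose that, for some $\kappa>1$ and all $i\in\mathcal I$:
\begin{itemize}
\item $\Pi_i\ge E_i/\kappa$;
\item $\Pi_i$ commutes with $E_j$ if $j\not\sim i$;
\item $D_{\{i,j\}}\le\kappa(D_i+D_j)$ if $j\sim i$.
\end{itemize}
If $D_j(\nu)=0$ for all $j\notin\mathcal I$, then
\[
\D(\nu\Pi)\le r\kappa^{r+1}\big(\KL(\nu|\pi)-\KL(\nu\Pi|\pi)\big).
\]
\end{lemma}

\begin{proof}
Let $\delta_i$ be the value of $D_i$ just before $i$ is updated, and let $\delta_i=0$ for $i\notin\mathcal I$. The kernel $\Pi_i$ is a mixture of $E_i$, with weight $1/\kappa$, and of another invariant kernel. By convexity it lowers the relative entropy by at least $\delta_i/\kappa$.

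Fix $j$. Just after its update, or initially if $j\notin\mathcal I$, we have $D_j\le\delta_j$. A later update of $i\not\sim j$ does not increase $D_j$, by commutation and data processing. A later update of $i\sim j$, applied to a law $\mu$, gives
\[
D_j(\mu\Pi_i)\le D_{\{i,j\}}(\mu\Pi_i)\le D_{\{i,j\}}(\mu)\le\kappa\big(D_j(\mu)+\delta_i\big).
\]
Hence $D_j(\nu\Pi)\le\kappa^r\sum_{i\sim j}\delta_i$. Sum over $j$.
\end{proof}

In the next three lemmas (B) holds, and $\rho$ is the conditional law under $\pi_\theta$ of a nonempty set $B$ of coordinates, given arbitrary values of the others. The quantities $D_j$ and $\D$ refer to $\rho$. We have $\rho\propto e^{-U_B}\gamma$, where $\gamma$ is Gaussian with precision $\bP_{BB}$ and some mean $\bar x$, and where $0\le U_B\le C|B|$ and $|\partial_jU_B|\le C$.

\begin{lemma}\label{lem:gauss}
Uniformly in $B$ and in the conditioning:
\begin{enumerate}
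\item[(i)] $\rho(e^{t(x_j-\bar x_j)})\le e^{C(|t|+t^2)}$. If the grey levels are only bounded by $M\ge1$, this holds with $M|t|$ in place of $|t|$.
\item[(ii)] $\KL(\nu|\rho)\le e^{C|B|}\D(\nu)$ and $\Var_\rho f\le e^{C|B|}\sum_j\rho(\Var_jf)$.
\item[(iii)] $\KL(\nu|\rho)+\nu(|x-\bar x|^2)\le C(|B|+\D(\nu))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Gamma=\bP_{BB}^{-1}=A^{-1}\sum_{k\ge0}(\Id-\bP_{BB}/A)^k$. The $k$th power has norm at most $(1-A^{-2})^k$ and at most $C(k+1)^d$ nonzero entries per row. Hence $\sum_i|\Gamma_{ji}|\le C$. Integration by parts gives
\[
\rho\big((x_j-\bar x_j)f\big)=\sum_i\Gamma_{ji}\,\rho(\partial_if-f\,\partial_iU_B).
\]
With $f=e^{t(x_j-\bar x_j)}$, this bounds the absolute logarithmic derivative of the Laplace transform by $C(1+|t|)$. The bound is $C(M+|t|)$ if $|\partial_iU_B|\le CM$. This proves (i).

Next we recall, following \cite{CCE}, why
\begin{equation}\label{eq:BL}
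\KL(\nu|\gamma)\le A^2\D^\gamma(\nu),
\end{equation}
where the superscript indicates the reference law. Change variables so that $\gamma$ is standard. Forgetting $x_j$ becomes the orthogonal projection $p_j$ along the unit vector $\bP_{BB}^{1/2}e_j/\bP_{jj}^{1/2}$, and $\sum_jp_j\le(|B|-A^{-2})\Id$. Relative entropy is the time integral of the Fisher information along the Ornstein--Uhlenbeck flow $\nu_t=f_t\gamma$, and this flow commutes with projections. By Jensen's inequality, the information of the $j$th projection is at most $\nu_t(|p_j\nabla\log f_t|^2)$. Therefore $\sum_j\KL(\nu_{j^c}|\gamma_{j^c})\le(|B|-A^{-2})\KL(\nu|\gamma)$, which is \eqref{eq:BL}.

Bounded perturbation gives the first part of (ii), and linearization gives the second. The one-coordinate conditional densities of $\rho$ and $\gamma$ are within a factor $e^C$, so $D_j^\gamma\le D_j+C$. Finally, $\KL(\nu|\rho)$ and $\nu(|x-\bar x|^2)$ are both at most $C(\KL(\nu|\gamma)+|B|)$, the latter by the entropy inequality. This proves (iii).
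\end{proof}

The next bound is classical for finite spins \cite{Mar}. Here the spins and the boundary values are unbounded.

\begin{lemma}\label{lem:poincare}
If $B$ lies in one image and in a cube of side $L\ge1$, then
\[
\Var_\rho f\le e^{CL^{d-1}}\sum_{j\in B}\rho(\Var_jf).
\]
\end{lemma}

\begin{proof}
Translate so that $\bar x=0$. Let $Z$ consist of the coordinates of $B$ within distance $2A$ of a median hyperplane of the cube, and let $O=B\setminus Z$. Then $|Z|\le CL^{d-1}$. Given $x_Z$, the parts of $O$ in the $2^d$ subcubes are independent. We claim that, if $Z$ and $O$ are nonempty,
\begin{equation}\label{eq:two}
\Var_\rho f\le e^{C|Z|}\big(\rho(\Var_Of)+\rho(\Var_Zf)\big).
\end{equation}
Let $\kappa(L)\ge1$ be the best constant in the lemma over all admissible sets and conditionings. By \eqref{eq:two}, tensorization of the variance and Lemma~\ref{lem:gauss}(ii), we get $\kappa(L)\le e^{CL^{d-1}}\kappa(L/2)$. This also holds when $Z$ or $O$ is empty. Since $\kappa(1)\le C$, summing a geometric series proves the lemma.

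To prove \eqref{eq:two}, let $\mathsf K$ be the kernel on $\R^Z$ that draws $x_O$ given $x_Z=x$, and then $x'=x_Z$ given $x_O$. It is reversible for $\rho_Z$. By Lemma~\ref{lem:gauss}(i), the Gaussian mean of the second draw is $\mathsf Mx+w$, where
\[
\mathsf M=\bP_{ZZ}^{-1}\bP_{ZO}\bP_{OO}^{-1}\bP_{OZ},\qquad \E|w|^2\le C|Z|,
\]
because $\bP_{ZO}$ reads only $C|Z|$ coordinates. The same lemma gives $\E|x'-\mathsf Mx-w|^2\le C|Z|$. The Schur complement of $\bP_{OO}$ in $\bP_{BB}$ is at least $\Id/A$. So $\mathsf M$ has norm at most $1-A^{-2}$ for the scalar product defined by $\bP_{ZZ}$. Consequently
\[
V(x)=1+(x^t\bP_{ZZ}x/|Z|)^{1/2}
\]
satisfies $\mathsf KV\le(1-c)V+C\one_{\mathcal C}$ for a set $\mathcal C=\{V\le C\}$.

If $x\in\mathcal C$, then $|\mathsf Mx+w|^2\le C|Z|$ with probability at least $1/2$. In that case the density of $x'$ is at least $e^{-C|Z|-A|x'|^2}$. Hence $\mathsf K(x,\cdot)\ge\delta\nu_0$ on $\mathcal C$, where $\delta=e^{-C|Z|}$ and $\nu_0$ is a fixed Gaussian law.

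We finish with the Lyapunov argument of \cite{BBCG,TM}. Let $g$ be bounded with $\nu_0(g)=0$, and put $\mathcal E=\rho_Z(g(g-\mathsf Kg))$. The minorization gives $2\mathcal E\ge\delta\rho_Z(g^2\one_{\mathcal C})$. Reversibility and the inequality
\[
2g(x)g(x')\le g(x)^2\frac{V(x')}{V(x)}+g(x')^2\frac{V(x)}{V(x')}
\]
give $\mathcal E\ge\rho_Z(g^2(1-\mathsf KV/V))\ge c\rho_Z(g^2)-C\rho_Z(g^2\one_{\mathcal C})$. So $\mathsf K$ has spectral gap at least $c\delta$. This gap equals $1-\varrho^2$, where $\varrho$ is the maximal correlation of $x_Z$ and $x_O$. On centred functions $\|E_O+E_Z\|\le1+\varrho$, which yields \eqref{eq:two}.
\end{proof}

\begin{lemma}\label{lem:block}
Under the hypothesis of Lemma~\ref{lem:poincare}, $\KL(\nu|\rho)\le|B|/L+e^{CL^{d-1}}\D(\nu)$.
\end{lemma}

\begin{proof}
Let $f=d\nu/d\rho$ and $v=\Var_\rho\sqrt f$. The variance of the square root of a density is at most its relative entropy, by Jensen's inequality. Applying this conditionally in Lemma~\ref{lem:poincare} gives $v\le e^{CL^{d-1}}\D(\nu)$.

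Put $w=\nu(f>4)$. Since $\rho((\sqrt f-1)^2)\le2v$, we have $w\le8v$ and
\[
\rho(f\log f;\ f\le4)\le4\rho(|f-1|)\le C\sqrt v.
\]
If $w>0$, let $\nu'=\nu(\cdot\,|f>4)$. Revealing whether $f>4$ lowers a conditional entropy by at most the binary entropy of $w$. Thus $wD_j(\nu')\le D_j(\nu)+2\sqrt w$. By Lemma~\ref{lem:gauss}(iii),
\[
\rho(f\log f;\ f>4)\le w\KL(\nu'|\rho)\le C\D(\nu)+C|B|\sqrt w.
\]
Hence $\KL(\nu|\rho)\le C\D(\nu)+C|B|\sqrt v$. It remains to use $C\sqrt v\le1/L+C^2Lv$ and $|B|\le CL^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
Write $\pi=\pi_\theta$ and assume $\KL(\nu|\pi)<\infty$. Partition $\R^d$ by a uniformly shifted grid of cubes of side $L$. Let $Z$ be the set of coordinates within distance $2A$ of a face. Each coordinate belongs to $Z$ with probability at most $C/L$. The others form blocks $B$, one for each image and cube, which are independent under $\pi$ given $x_Z$. Therefore
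\[
\KL(\nu|\pi)\le\KL(\nu_Z|\pi_Z)+\sum_BD_B(\nu).
\]

Let $\bar x_Z$ be the Gaussian conditional mean of $x_Z$ given the other coordinates. The conditional density of $x_Z$ is at least $\exp(-C|Z|-A|x_Z|^2-A|\bar x_Z|^2)$, and $\pi(|\bar x_Z|^2)\le C|Z|$ by Lemma~\ref{lem:gauss}(i). By Jensen's inequality, $-\log\pi_Z(x_Z)\le C(|Z|+|x_Z|^2)$. Also, conditioning lowers differential entropy, and the one-coordinate conditional densities of $\pi$ are at most $C$. So $\int\nu_Z\log\nu_Z\le\sum_{j\in Z}(D_j(\nu)+C)$. Together these give
\[
\KL(\nu_Z|\pi_Z)\le C|Z|+C\nu(|x_Z|^2)+\D(\nu).
\]

Apply Lemma~\ref{lem:block} conditionally to each block and average over the shift. Bounding $\nu(|x|^2)$ by Lemma~\ref{lem:gauss}(iii), we obtain
\[
\KL(\nu|\pi)\le CN/L+e^{CL^{d-1}}\D(\nu).
\]
Lemma~\ref{lem:sweep} applies with $r,\kappa\le C$. Indeed $\Pi_{\theta,j}\ge cE_j$, and Lemma~\ref{lem:gauss}(ii) gives the inequality for two coordinates. Hence $h_t=\KL(\nu\Pi_\theta^t|\pi)$ satisfies
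\begin{equation}\label{eq:rec}
h_t\le CN/L+\kappa_L(h_{t-1}-h_t),\qquad\kappa_L=e^{CL^{d-1}}.
\end{equation}
That is, $h_t-CN/L\le\frac{\kappa_L}{1+\kappa_L}(h_{t-1}-CN/L)$, and the theorem follows.
\end{proof}

\subsection{Convergence theorems for the deformable template model}

\begin{theorem}[Global approximation of the MAP]\label{th:global}
Assume (H1)--(H3) and (L). For any data, any scan order, any $M\ge2$ and any $T\ge\exp(C(nM)^b)$, Algorithm 2 satisfies
\[
\E\Big[\max_\Theta\ell-\ell(\theta_T)\Big]\le\frac CM\Big(N+\sum_{i=1}^n|y_i|^2\Big).
\]
Here $\ell$ is the log-posterior of the original model and of the unclipped data.
\end{theorem}

\begin{corollary}[Learning from a bounded number of images]\label{cor:learn}
Assume (H1)--(H3) and (L). Let the images be independent, with any common law such that $\E|y_1|^2\le A|\Lambda|$, and put $\bar\ell(\theta)=\E\log q_{obs}(y_1|\theta)$. For each $\eps\in(0,1)$ there are $n,M\le C\eps^{-b}$ and $T\le\exp(C\eps^{-b})$, depending only on $\eps$, $A$ and $d$, for which Algorithm 2 satisfies
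\[
\E\Big[\max_\Theta\bar\ell-\bar\ell(\theta_T)\Big]\le\eps|\Lambda|.
\]
\end{corollary}

When the images follow the model, the left-hand side is the expected Kullback--Leibler divergence between the true and the estimated law of an image.

We turn to Algorithm 1. Put $\eps_K=(\log K)^{-1/(d-1)}$. As is customary in nonconvex stochastic optimization \cite{GL}, the bound concerns a random iterate.

\begin{theorem}[Rate of SAEM-MCMC]\label{th:saem}
Assume (H1)--(H3) and (B). Run Algorithm 1 with a multicolour scan, with $\E|\beta_0|^2\le AN$, and with $k^{-a}/A\le\Delta_k\le Ak^{-a}$ for some $a\in(0,1]$. Let $K\ge\max(3,n^{4/a})$. Independently of the run, choose an integer $k^*\in[\sqrt K,K]$ with probability proportional to $\Delta_{k^*}$. Then
\begin{equation}\label{eq:main}
\E\,G(s_{k^*})\le CN\eps_K.
\end{equation}
Moreover, with $t=\sqrt{\eps_K}/(2A^2)$,
\begin{equation}\label{eq:slope}
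\E\sup_{\theta\in\Theta}\frac{\ell(\theta_{k^*})-\ell\big(\theta_{k^*}-t(\theta-\theta_{k^*})\big)}{t}\le CN\sqrt{\eps_K}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:slope} is the first order condition for a maximum on $\Theta$, with a difference quotient in place of the derivative. It uses $\ell$ slightly outside $\Theta$, where $\ell$ is still defined.

\begin{theorem}[Sharpness]\label{th:lower}
There are $A$ and $c>0$ with the following property. For every $K\ge3$ there exist a model and one image satisfying (H1)--(H3) and (B), and an initial law with $\E|\beta_0|^2\le AN$, such that Algorithm 1, with any step sizes in $(0,1]$ and any scan order, satisfies
\[
\mathbb P\big(G(s_k)\ge cN\eps_K\text{ for all }k\le K\big)\ge\tfrac12.
\]
\end{theorem}

\section{A metastable example}\label{s:example}

This section proves Theorem~\ref{th:lower}.

\subsection{Template and geometry}

Let $L$ be a large integer, $\Lambda=\{-L,\dots,L\}^d$, $V=|\Lambda|$, $n=1$ and $y=0$. The geometric control points are the pixels, and the photometric ones are $(\Z/8)^d\cap[-2L,2L]^d$. Both kernels are the tensor hat functions of their grids. Thus $z_\beta(u)$ is the coefficient $\beta^u\in\R^d$, whose first component we call $x_u$.

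Let $f$ and $g$ be continuous, $1$-periodic and piecewise linear, with knots in $\Z/8$. The function $f$ is even, equals $2$ on $[0,1/8]$ and equals $1$ on $[1/4,1/2]$. The function $g$ is odd and equals $1$ on $[1/8,3/8]$. Let $\alpha(h)$ have coefficient $f(v_1)+hg(v_1)$ at the control point $v$. Take
\[
\mathcal A=\{\alpha(h):h_0\le h\le1\},\qquad\mu_p=\alpha(0),\qquad\Sigma_p=\Sigma_g=\Id,\qquad a_g=0,\qquad\sigma^{-2}=J,
\]
and let $\mathcal P$ consist of the single matrix defined by
\[
\beta^tP\beta=J\sum_u|\beta^u|^2+J\sum_{uv}|\beta^u-\beta^v|^2.
\]
The second sum runs over the nearest-neighbour edges of $\Lambda$. We will take for $J$ a large constant, and $h_0=c_0/L$ with $c_0$ small. The hypotheses then hold with $A$ independent of $L$.

Write $\pi_h$ and $U_h$ for the posterior and the potential at $\alpha(h)$, $0\le h\le1$. On $\Omega=\{\|\beta\|_\infty\le L\}$, the deformed template at $u$ equals $f(x_u)-hg(x_u)$. Under $\pi_0(\cdot|\Omega)$, the law $\mu$ of $x\in[-L,L]^\Lambda$ has density proportional to
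\[
\exp\Big(-\frac J2\sum_uW(x_u)-\frac J2\sum_{uv}(x_u-x_v)^2\Big),\qquad W(x)=x^2+f(x)^2.
\]
The global minima of $W$ are exactly $\pm1/4$.

\subsection{The two phases}

Until $J$ is fixed, the constants in this subsection do not depend on it.

Call $u$ \emph{irregular} if $|x_u|\notin[1/8,3/8]$. If more than $V/100$ sites are irregular, then $\sum_u(W(x_u)-\min W)\ge cV$. Bound the normalizing constant from below by integrating over $[1/4,1/4+1/J]^\Lambda$. For large $J$ this gives
\begin{equation}\label{eq:irr}
\mu(\text{more than $V/100$ sites are irregular})\le(CJe^{-cJ})^V\le e^{-V}.
\end{equation}

Given the other sites, the event $|x_u|\le1/8$ has probability at most $e^{-J/2}$. Indeed, by symmetry we may suppose that the sum of the values adjacent to $u$ is nonnegative. Translating $x_u\in[-1/8,1/8]$ by $3/8$ then lowers $f^2$ by $3$ and raises the remaining terms by at most $(1+2d)/4<2$.

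Let $F$ be a cut, that is, the edge boundary of a set of sites. Changing the signs on that set gives
\[
\mu(x_ux_v<0\text{ for all }uv\in F)\le\mu\Big(\prod_{uv\in F}e^{-2J|x_ux_v|}\Big).
\]
Keep only the factors of a matching with at least $|F|/(4d)$ edges. Bound each by $e^{-J/32}+\one_{|x_u|\le1/8}+\one_{|x_v|\le1/8}$ and expand the product. The probability is then at most $p^{|F|}$, where $p\to0$ as $J\to\infty$.

A \emph{contour} is a minimal nonempty cut $\gamma$. Let $i(\gamma)$ be the size of its smaller side. We use two facts about the box.
\begin{itemize}
\item $i(\gamma)^{(d-1)/d}\le C|\gamma|$, by the edge isoperimetric inequality \cite{BL}.
\item A contour is connected when edges on a common unit square are declared adjacent \cite{Tim}. Hence there are at most $VC^k$ contours of size $k$.
\end{itemize}
For a small $c_1>0$, the weight $\omega(\gamma)=c_1i(\gamma)/L$ is therefore at most $|\gamma|$ and at most $C|\gamma|^2/L$.

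Decompose the cut $\{uv:x_ux_v<0\}$ into disjoint contours $\gamma_1,\gamma_2,\dots$ by a fixed rule. The sites outside all their smaller sides have the same sign. So the minority sign occupies at most $\sum_li(\gamma_l)$ sites. A disjoint union of contours is again a cut. Expanding $\prod_l(1+(e^{\omega(\gamma_l)}-1))$ thus gives
\[
\mu\big(e^{\sum_l\omega(\gamma_l)}\big)\le\exp\Big(\sum_\gamma p^{|\gamma|}\omega(\gamma)e^{|\gamma|}\Big)\le e^{c_1V/(40L)}
\]
for $J$ large enough. Fix such a $J$. By Markov's inequality, the minority sign occupies more than $V/20$ sites with probability at most $e^{-c_1V/(40L)}$.

Let $\mathcal K_\pm$ be the set of $\beta\in\Omega$ with at most $V/100$ irregular sites and at most $V/20$ sites of sign $\mp$. Lemma~\ref{lem:gauss}(i) also applies to $\alpha(0)$ and gives $\pi_0(\Omega^c)\le CVe^{-cL^2}$. Since $d\le3$ and $\mu$ is symmetric, we have for large $L$
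\begin{equation}\label{eq:phases}
\pi_0\big((\mathcal K_+\cup\mathcal K_-)^c\big)\le e^{-cL^{d-1}},\qquad\pi_0(\mathcal K_-)\ge1/3.
\end{equation}

\subsection{Behaviour of the algorithm}

Write $U_h-U_0=-Jh\Phi+Jh^2\Phi'/2$. Then $0\le\Phi'\le V$ and $|\Phi|\le2V$, and $\Phi$ is a linear function of $S_2$ with coefficients bounded by $2$. On $\Omega$ we have $\Phi=\sum_uf(x_u)g(x_u)$, so $\Phi\le-V/2$ on $\mathcal K_-$. The map $\beta^u\mapsto-\beta^{-u}$ preserves $\pi_0$ and changes the sign of $\Phi$. Hence $\pi_0(\Phi)=0$.

Draw $\beta_0$ from $\pi_0(\cdot|\mathcal K_-)$. By Lemma~\ref{lem:gauss}(i), $\E|\beta_0|^2\le AN$ after enlarging $A$. As long as the chain has stayed in $\mathcal K_-$, the function $Q(s_k;\cdot)$ decreases in $h$, so the maximization step returns $h_0$. Until its exit from $\mathcal K_-$, the algorithm therefore runs the sampler of $\pi_{h_0}$.

The density of $\pi_{h_0}$ with respect to $\pi_0$ lies between $e^{-Ch_0V}$ and $e^{Ch_0V}$. By invariance, the law of that sampler after any elementary update is at most $3e^{2Ch_0V}\pi_0$. One update cannot lead from $\mathcal K_-$ to $\mathcal K_+$. By \eqref{eq:phases}, an exit within $K$ sweeps has probability at most
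\[
3KN\exp(2Ch_0V-cL^{d-1}).
\]
This is at most $1/2$ if $c_0$ is small and $L=\lceil C'/\eps_K\rceil$ with $C'$ large.

Suppose there is no exit, and let $k\le K$. If $\|s_k-\nu(S)\|_1\le V/8$, then $\nu(\Phi)\le-V/4$, and Jensen's inequality gives
\[
\KL(\nu|\pi_{h_0})\ge\nu(U_{h_0}-U_0)-\pi_0(U_{h_0}-U_0)\ge\frac{Jh_0V}4-\frac{Jh_0^2V}2\ge\frac{cV}L.
\]
Every other $\nu$ contributes at least $V/8$ in \eqref{eq:gap}. So $G(s_k)\ge cN\eps_K$, which proves Theorem~\ref{th:lower}. \qed

\begin{remark}
The last display, with $\nu=\pi_{h_0}(\cdot|\mathcal K_-)$, shows that $\pi_{h_0}(\mathcal K_-)\le e^{-cL^{d-1}}$. The mixing time of the sampler is thus at least $\exp(cN^{(d-1)/d})$.
\end{remark}

\begin{remark}
The finite range in (H2) cannot be dropped. Take $d=2$ and replace the sum over edges in $P$ by $\sum_u|\beta^u-\bar\beta|^2$, where $\bar\beta$ is the spatial mean. The spectrum of $P$ lies in $[J,2J]$. The absolute row sums of $P^{-1}$ are bounded, so the bound on $\pi_0(\Omega^c)$ persists. On $\Omega\setminus(\mathcal K_+\cup\mathcal K_-)$ we have
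\[
\sum_u(W(x_u)-\min W)+\sum_u(x_u-\bar x)^2\ge cV.
\]
The argument for \eqref{eq:irr} now gives \eqref{eq:phases} with $e^{-cV}$. We can then take for $h_0$ a small constant, and $G(s_k)\ge cN$ during $e^{cN}$ iterations with probability at least $1/2$.
\end{remark}

\section{Proofs of Theorems \ref{th:global} and \ref{th:saem}}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:global}}

\emph{Step 1: clipping and confinement.} The templates are bounded by $C$. Up to a term independent of $\theta$, clipping therefore changes $\ell$ by at most
\[
C\sum_{i,u}(|y_i(u)|-M)_+\le\frac CM\sum_i|y_i|^2.
\]
We may thus assume that the grey levels are bounded by $M$.

Define $\ell_R$ like $\ell$, but integrating only over $[-R,R]^N$. Then $\ell_R\le\ell$. In this integral substitute $\beta^j=R\tanh(x_j/R)$. We have $|\beta^j-x_j|\le x_j^2/R$, and the logarithm of the Jacobian is at least $-|x|^2/R^2$. Jensen's inequality under $\pi_\theta$ and Lemma~\ref{lem:gauss}(i) give
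\begin{equation}\label{eq:confine}
\ell(\theta)-\ell_R(\theta)\le\frac CR\sum_j\pi_\theta\Big(x_j^2\Big(M+\sum_{i\sim j}|x_i|\Big)\Big)\le\frac{CM^3N}R=\frac{CN}M.
\end{equation}

\emph{Step 2: the joint law is nearly a product.} Steps 2 and 3 of Algorithm 2 preserve the law
\[
\bar\pi(\theta,\beta^{(1)},\dots,\beta^{(R)})\propto\prod_{r=1}^Rq(y,\beta^{(r)},\theta)
\quad\text{on }[0,1]^m\times[-R,R]^{RN}.
\]
Its marginal in $\theta$ is proportional to $e^{R\ell_R}$. It has at most $CRN$ coordinates, each with a location in $\R^d$. Call a quantity \emph{polynomial} if it is at most $C(nR)^b$.

Up to a constant, $\log\bar\pi$ is $\frac12R(n+a_g)\log\det P$ plus a sum of \emph{local terms}. These are the pixel terms, the terms of the quadratic forms in $\beta$ and in $\alpha$, and the terms linear in the $\tau_l$. Displacements are at most $CR$, so each local term involves coordinates at mutual distance at most $CR$. There is a polynomial $H\ge nR^2$ that bounds, for each coordinate, the sum of the supremum norms of the local terms containing it and of their first derivatives in the parameters. Also $|\partial_{\tau_l}\log\det P|\le C$, since $P^l$ has bounded rank. Changing one coordinate thus changes $\log\bar\pi$ by at most $CH$. Bounded perturbation of the uniform law gives, for every set $B$,
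\begin{equation}\label{eq:HS}
D_B\le e^{CH|B|}\sum_{j\in B}D_j .
\end{equation}

Partition all the coordinates by a grid of cubes $B$ of side $L\ge R$. Let $\partial_B$ be the number of coordinates within distance $CR$ of the boundary of $B$. For a suitable shift, $\sum_B\partial_B\le CR^2N/L$. Let $B^\circ$ be the set of indices of $P$ located in $B$ at distance more than $2A$ from its boundary. Define $f_B(x_B)$ as $\frac12R(n+a_g)\log\det P_{B^\circ B^\circ}$ plus the local terms whose coordinates all lie in $B$. Then, uniformly in $x$,
\begin{align}
\log\bar\pi(x)&=f_B(x_B)+f'_B(x_{B^c})+O(H\partial_B)\quad\text{for each }B,\label{eq:dec1}\\
\log\bar\pi(x)&=\sum_Bf_B(x_B)+\text{const}+O\Big(H\sum_B\partial_B\Big),\label{eq:dec2}
\end{align}
for some functions $f'_B$. For the local terms this follows by counting those that cross a boundary. For the determinant, delete the indices within distance $2A$ of the boundaries concerned. The remaining matrix is block diagonal, and each block depends only on the parameters on its own side. The error is the log-determinant of a Schur complement. Its size is the number of deleted indices, and its spectrum lies in $[1/A,A]$.

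Apply tensorization to the product law proportional to $\prod_Be^{f_B}$, and return to $\bar\pi$ by \eqref{eq:dec1} and \eqref{eq:dec2}. With $L=HR^2$, this and \eqref{eq:HS} give
\begin{equation}\label{eq:joint}
\KL(\nu|\bar\pi)\le\sum_BD_B(\nu)+CH\sum_B\partial_B\le e^{H'}\D(\nu)+CN,
\end{equation}
where $H'$ is polynomial.

\emph{Step 3: decay of the entropy.} Drawing $\theta$ does not increase the relative entropy, and it makes $D_j$ vanish for every parameter coordinate. We apply Lemma~\ref{lem:sweep} to the simulation step, with $\mathcal I$ the set of deformation coordinates. Two distinct coordinates are now neighbours if some local term contains both. The determinant involves no deformation coordinate, so the commutation hypothesis holds. The number of neighbours is polynomial. The density of an accepted move is at least $e^{-CH}$ on $[-R,R]$. In view of \eqref{eq:HS}, we may take $\kappa=e^{CH}$.

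Let $h_k$ be the relative entropy with respect to $\bar\pi$ at the end of iteration $k$. Lemma~\ref{lem:sweep} and \eqref{eq:joint} give
\[
h_k\le CN+e^{H''}(h_{k-1}-h_k),\qquad k\ge2,
\]
with $H''$ polynomial. The uniform initialization gives $h_1\le CHRN$. As after \eqref{eq:rec}, we conclude that $h_T\le CN$ for $T\ge\exp(C(nM)^b)$.

\emph{Step 4: conclusion.} Pass to the marginal in $\theta$. A law on the unit cube has nonpositive differential entropy, so
\[
R\,\E\ell_R(\theta_T)\ge\log\int e^{R\ell_R}d\theta-CN.
\]
The function $\ell_R$ is $CNR^2$-Lipschitz for the supremum norm. Restrict the integral to a cube of side $R^{-3}$ containing a maximizer. This gives
\[
\E\ell_R(\theta_T)\ge\max\ell_R-\frac{CN+3m\log R}R\ge\max\ell_R-\frac{CN}M.
\]
Together with Step 1, this proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:learn}}

Apply Step 1 and the decomposition \eqref{eq:dec2} to a single image $y_i$, with one copy and no prior. Now $H\le CM^b$. Choose $L\le CM^b$ and a shift, both independent of the image, such that $H\sum_B\partial_B\le|\Lambda|/M$. Integrating out the deformation gives, uniformly in $\theta$,
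\[
\log q_{obs}(y_i|\theta)=\chi(y_i)+\sum_B\lambda_B(\theta_B;y_i)+O\big((|\Lambda|+|y_i|^2)/M\big).
\]
We choose $\chi$ so that $\lambda_B(0;y_i)=0$. Let $m_B\le CL^d$ be the dimension of $\theta_B$. Then $\lambda_B$ is bounded by $CHm_B$ and is $CHm_B$-Lipschitz for the supremum norm.

Apply Hoeffding's inequality on a grid of mesh $1/n$, $n\ge2$. The expected uniform deviation of the empirical mean of $\lambda_B$ is at most $CHm_B(m_B\log n/n)^{1/2}$. Since $\sum_Bm_B\le C|\Lambda|$ and $|\log q_{para}|\le C|\Lambda|$, we obtain
\[
\E\sup_{\theta,\theta'}\Big|\frac{\ell(\theta)-\ell(\theta')}n-\big(\bar\ell(\theta)-\bar\ell(\theta')\big)\Big|
\le C|\Lambda|\Big(\frac1M+M^b\sqrt{\frac{\log n}n}\Big).
\]
Combine this with Theorem~\ref{th:global}, applied conditionally on the data. Take $M=\lceil C/\eps\rceil$, and take for $n$ a large enough power of $M$. \qed

\subsection{Stability of Algorithm 1}

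The hypotheses of Theorem~\ref{th:saem} are now in force. Put $\mathcal T_M(\beta)=\sum_j(\beta^j)^2\one_{|\beta^j|>M}$.

\begin{lemma}\label{lem:moments}
For all $k\ge1$ and $M\ge1$,
\[
\E|\beta_k|^2+\E\|s_k\|_1\le CN,\qquad\E\,\mathcal T_M(\beta_k)\le CN(M\wedge k)^{-c}.
\]
The bounds on $\beta_k$ also hold for the sampler whose parameter is frozen at time $0$, if $\E|\beta_0|^2\le CN$.
\end{lemma}

\begin{proof}
Write $\|x\|_P^2=x^t\bP x$ and $p_jx=x-e_j(\bP x)_j/\bP_{jj}$. The map $p_j$ is an orthogonal projection for this norm. The proposal at $j$ is $p_j\beta+\xi_je_j/\bP_{jj}^{1/2}$, with $\xi_j$ standard normal. Given a decomposition $\beta=x+w$, we update it at each acceptance by
\[
x\leftarrow p_jx,\qquad w\leftarrow p_jw+\xi_je_j/\bP_{jj}^{1/2}.
\]

Consider one sweep. Let $g_j$ be the value of $(\bP x)_j/\bP_{jj}^{1/2}$ when $j$ is visited. An acceptance lowers $\|x\|_P^2$ by $g_j^2$ and has conditional probability at least $c$. The initial $x$ satisfies $|(\bP x)_j|\le C\sum_{i\sim j}|g_i|$, so $\|x\|_P^2\le C\sum_jg_j^2$. Thus the final value $x'$ satisfies, conditionally on the past,
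\begin{equation}\label{eq:contract}
\E\|x'\|_P^2\le(1-c)\|x\|_P^2.
\end{equation}
If $w=0$ initially, then $\|w'\|_P^2\le\sum_j\xi_j^2$. Therefore
\[
\E\|\beta_k\|_{P_{k-1}}^2\le(1-c)\E\|\beta_{k-1}\|_{P_{k-1}}^2+CN.
\]

Let $\Psi(P)=a_g\langle P,\Sigma_g\rangle-(n+a_g)\log\det P$, so that $|\Psi|\le CN$. The matrix $P_k$ minimizes $\langle s_{3,k},P\rangle+\Psi(P)$. This function is a convex combination of the one minimized by $P_{k-1}$ and of $\|\beta_k\|_P^2+\Psi(P)$, and the latter has positive weight. Hence
\begin{equation}\label{eq:mono}
\|\beta_k\|_{P_k}^2+\Psi(P_k)\le\|\beta_k\|_{P_{k-1}}^2+\Psi(P_{k-1}).
\end{equation}
The expectation $u_k$ of the left-hand side thus satisfies $u_k\le(1-c)u_{k-1}+CN$. This bounds $\E|\beta_k|^2$, and then $\E\|s_k\|_1$ by convexity.

For the tail, start the decomposition with $w=0$ at time $k-r$, where $r\le k/2$. The update of one colour class multiplies $1+\max_j\|w^j\|_{L^4}$ by at most $C$. So $\E(w_l^j)^4\le C^r$ for $k-r<l\le k$.

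Put $\delta=\bP_l-\bP_{l-1}$. It has bounded entries, at most $C$ of them nonzero in each row, and $\E|\delta|^2\le CN\Delta_l$ by \eqref{eq:mstep}. The Cauchy--Schwarz inequality gives $\E|\delta w_l|^2\le C^rN\Delta_l^{1/2}$. By \eqref{eq:mono},
\[
\beta_l^t\delta\beta_l\le\Psi(P_{l-1})-\Psi(P_l)\le C\sqrt N|\delta|.
\]
Since $x_l^t\delta x_l=\beta_l^t\delta\beta_l-(2\beta_l-w_l)^t\delta w_l$, we get $\E\,x_l^t\delta x_l\le C^rN\Delta_l^{1/4}$. Together with \eqref{eq:contract}, this yields
\[
\E|x_k|^2\le CN\big((1-c)^r+C^rk^{-a/4}\big).
\]
Finally, $\mathcal T_M(\beta_k)\le4|x_k|^2+16M^{-2}\sum_j(w_k^j)^4$. Take $r=\lfloor c'\log(M\wedge k)\rfloor$ with $c'$ small. For a frozen parameter the same proof applies with $\delta=0$.
\end{proof}

\subsection{Accuracy of the simulation step}

By Lemma~\ref{lem:moments} and the choice $\nu=\pi_\theta$ in \eqref{eq:gap}, we have $\E G(s_k)\le CN$. We may therefore assume that $K$ exceeds a large constant.

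Put $T=\lfloor K^{a/128}\rfloor$. For $\sqrt K\le k\le K$ we can write
\begin{equation}\label{eq:window}
s_{k+T^2}=(1-\gamma_k)s_k+\gamma_k\bar s_k,\qquad\bar s_k=\sum_{l=k+1}^{k+T^2}\omega_lS(\beta_l).
\end{equation}
The weights are deterministic and sum to one. Moreover $0\le\omega_l\le CT^{-2}$ and $cT^2\Delta_k\le\gamma_k\le CT^2\Delta_k$.

\begin{lemma}\label{lem:estep}
For $\sqrt K\le k\le K$, we have $\E\,G_{\theta_k}(\bar s_k)\le CN\eps_K$.
\end{lemma}

\begin{proof}
\emph{A frozen chain.} Let $(\mathcal F_l)$ be the filtration of the algorithm, and fix $l$ with $k+T\le l\le k+T^2$. Start a chain $(X_t)$ with kernel $\Pi_{\theta_k}$ from the uniform law on $\beta_{l-T}+[-1/K,1/K]^N$. Let $\nu_l$ be the law of $X_T$ given $\mathcal F_{l-T}$. The initial relative entropy is at most $N\log K+C(N+|\beta_{l-T}|^2)$. Apply Theorem~\ref{th:entropy} with $L=c/\eps_K$, where $c$ is so small that $e^{CL^{d-1}}\le\sqrt T$. This gives
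\begin{equation}\label{eq:e1}
\E\KL(\nu_l|\pi_{\theta_k})\le CN\eps_K.
\end{equation}

\emph{Coupling.} Run $(X_t)$ together with $(\beta_{l-T+t})$. At each elementary update, couple maximally the two pairs made of the proposed value and the decision to accept it. A coordinate becomes \emph{spoiled}, and stays so, if at one of its updates the pairs differ or a neighbour is already spoiled. Unspoiled coordinates of the two chains differ by at most $1/K$.

Call an update a \emph{failure} if the pairs differ although no neighbour is spoiled. Because the scan is multicolour, one failure spoils at most $CT^d$ coordinates in $T$ sweeps.

Let $(\delta\alpha,\delta P)$ be the difference between the current parameter and $\theta_k$, and put $M=T^3$. Suppose that the neighbours of $j$ are unspoiled and bounded by $M$ in the chain $\beta$. The two Gaussian proposals are then within $C(K^{-1}+M\sum_i|\delta\bP_{ji}|)$ in total variation. They lie in $[-CM,CM]$ except with probability $CM^{-2}$. For such proposals the acceptance probabilities differ by at most $C(K^{-1}+\sum|\delta\alpha^i|)$, where the sum runs over the photometric control points within distance $CM$ of $j$.

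By Lemma~\ref{lem:moments}, the expected number of updates in a sweep that have a neighbour larger than $M$ in absolute value is at most $CNM^{-2}$. So the expected number of failures in a sweep is at most
\[
C\big(NM^{-2}+NK^{-1}+M\,\E\|\delta\bP\|_1+nM^d\,\E\|\delta\alpha\|_1\big).
\]
Within the window, the statistic moves by at most $CNT^2K^{-a/2}$ in expected $\|\cdot\|_1$ norm. By \eqref{eq:mstep}, the Cauchy--Schwarz inequality and $n\le K^{a/4}$,
\[
\E\|\delta\bP\|_1+n\,\E\|\delta\alpha\|_1\le CN(nT^2K^{-a/2})^{1/2}\le CNT^{-15}.
\]
In expectation there are thus at most $CNT^{-6}$ failures per sweep, and at most $CNT^{-2}$ spoiled coordinates at the end.

The statistic $S$ is a sum of pixel terms, which are bounded and Lipschitz for $\|\cdot\|_1$, and of products of two neighbouring coordinates. If $N_s$ is the number of spoiled coordinates, it follows that
\[
\|S(\beta_l)-S(X_T)\|_1\le C\Big(\frac{N+|\beta_l|^2+|X_T|^2}K+TN_s+\mathcal T_{\sqrt T}(\beta_l)+\mathcal T_{\sqrt T}(X_T)\Big).
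\]
Lemma~\ref{lem:moments} now gives
\begin{equation}\label{eq:e2}
\E\big\|\E[S(\beta_l)|\mathcal F_{l-T}]-\nu_l(S)\big\|_1\le CNT^{-c}.
\end{equation}

\emph{Fluctuations.} Now put $M=T^{1/12}$. Let $S^M$ be the sum of those terms of $S$ whose coordinates are all bounded by $M$. Then $\|S-S^M\|_1\le C\mathcal T_M$, and each of the at most $CN/n$ entries of $S^M$ is bounded by $CnM^3$. The variables $S^M(\beta_l)-\E[S^M(\beta_l)|\mathcal F_{l-T}]$ are centred, and uncorrelated at lags of at least $T$. Bounding each entry in $L^2$, we obtain
\begin{equation}\label{eq:e3}
\E\Big\|\sum_{l\ge k+T}\omega_l\big(S(\beta_l)-\E[S(\beta_l)|\mathcal F_{l-T}]\big)\Big\|_1\le CN(M^3T^{-1/2}+M^{-c})\le CNT^{-c}.
\end{equation}

The indices $l<k+T$ have total weight at most $C/T$, and for them we put $\nu_l=\pi_{\theta_k}$. Take $\nu=\sum_l\omega_l\nu_l$ in \eqref{eq:gap}. Convexity of the relative entropy and \eqref{eq:e1}--\eqref{eq:e3} prove the lemma, since $T^{-c}\le C\eps_K$.
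\end{proof}

\subsection{Proof of Theorem \ref{th:saem}}

Let $\lambda=1+\sup_\Theta\|\phi\|_\infty$ and
\[
\mathcal H(s)=\inf_\nu\Big\{\int\nu\log\nu+\lambda\|s-\nu(S)\|_1\Big\}.
\]
This function is convex. Put $g_\theta(s)=\mathcal H(s)-Q(s;\theta)+\ell(\theta)$. The identity
\begin{equation}\label{eq:free}
\KL(\nu|\pi_\theta)=\int\nu\log\nu-Q(\nu(S);\theta)+\ell(\theta)
\end{equation}
shows that
\[
g_\theta(s)=\inf_\nu\big\{\KL(\nu|\pi_\theta)+\langle\nu(S)-s,\phi(\theta)\rangle+\lambda\|s-\nu(S)\|_1\big\}.
\]
Hence $G_\theta\le g_\theta\le2\lambda G_\theta$.

Our Lyapunov function is $F(s)=\min_{\theta\in\Theta}(g_\theta(s)-\ell(\theta))$. The minimum is attained at $\hat\theta(s)$, and $\E|F(s_k)|\le CN$. By \eqref{eq:window} and the convexity of $g_{\theta_k}$,
\[
F(s_{k+T^2})\le g_{\theta_k}(s_{k+T^2})-\ell(\theta_k)\le F(s_k)-\gamma_kG(s_k)+2\lambda\gamma_kG_{\theta_k}(\bar s_k).
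\]
Take expectations and sum over $\sqrt K\le k\le K$. At most $2T^2$ values of $F$ remain after cancellation. Dividing by $T^2$ and using Lemma~\ref{lem:estep}, we get
\[
\sum_k\Delta_k\,\E G(s_k)\le CN+CN\eps_K\sum_k\Delta_k.
\]
Since $\sum_k\Delta_k\ge c\log K\ge c/\eps_K$, this proves \eqref{eq:main}.

For \eqref{eq:slope}, let $\theta\in\Theta$ and $\theta^t=\theta_k-t(\theta-\theta_k)$. The precision matrix of $\theta^t$ is at least $\Id/(2A)$. Compare \eqref{eq:free} at $\theta_k$ and at $\theta^t$, and optimize over $\nu$:
\[
\ell(\theta^t)-\ell(\theta_k)\ge Q(s_k;\theta^t)-Q(s_k;\theta_k)-CG(s_k).
\]
The derivative of $t\mapsto Q(s_k;\theta^t)$ at $0$ is nonnegative, because $\theta_k$ is the maximizer on the convex set $\Theta$. Its second derivative is at least $-CN$. Hence
\[
\ell(\theta_k)-\ell(\theta^t)\le C\big(G(s_k)+Nt^2\big)
\]
uniformly in $\theta$, and \eqref{eq:slope} follows from \eqref{eq:main}. \qed

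\section{Conclusion and discussion}

For deformable models with local interactions, a given accuracy per pixel does not require the Gibbs sampler to mix. It is enough that the sampler equilibrates blocks of side $L$. This takes at most $\exp(CL^{d-1})$ sweeps and leaves an error of order $1/L$ per variable along the block boundaries. For the defect \eqref{eq:gap}, this balance gives the exact worst-case rate of SAEM-MCMC. When the parameters are local and are sampled too, the same mechanism acts on the template and the geometry, and it brings the log-posterior close to its global maximum.

Several questions remain open. Theorem~\ref{th:global} controls the value of the log-posterior, not the distance to a maximizer, and we have not optimized its dependence on the accuracy. Theorem~\ref{th:saem} does not cover the last iterate, unbounded grey levels or a raster scan. An unknown noise variance and kernels of unbounded support are not treated. Finally, the slow example uses an adversarial image and initialization. A faster rate may hold for images drawn from the model.

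\end{document}
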